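# Multi-Stream Relay Processing with Per-Antenna Power Control: Duality and Its Worst-Case Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study per-antenna power minimization at an amplify-and-forward MIMO relay that carries $d$ data streams, under per-stream SNR targets or a rate target. The source precoder is given up to a rotation, the receiver is optimized, and both hops have rank at least $d$. Dong, Liang, and Xiao proved an exact duality with a direct link for one stream and a fixed receive beamformer. We extend it to every $d$ and determine asymptotically how far from exact it can be. The Lagrange dual is a direct MIMO link with uncertain diagonal noise, and its value is given by a convex program. A relay that cycles through $L$ processing matrices, with power averaged over the cycle and the target met in every slot, attains this value whenever $L$ is at least the rank of the second hop. For general $L$, the worst-case ratio of the optimal power to the dual value, over all channels and numbers of antennas, is $(1+o(1))\,t$ as $d\to\infty$, where $t\ge1$ solves $t-1-\ln t=(\ln d)/L$. For a time-invariant relay, this ratio is $\ln d+O(\ln\ln d)$. The upper bound is explicit for every $d$ and is achieved by a randomized design based on convex optimization.**

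***Index Terms*—multi-antenna relaying, amplify-and-forward, per-antenna power, Lagrange duality, duality gap, semi-definite relaxation**

## I. Introduction

An amplify-and-forward (AF) relay multiplies its received vector by a matrix and retransmits the result. When only the total relay power is limited, the best matrix is known for many criteria: it connects the eigenmodes of the first hop to those of the second [4]–[6]. When each antenna has its own amplifier, the power constraints single out a basis unrelated to these eigenmodes, and the argument fails.

Dong, Liang, and Xiao [1] solved the per-antenna problem for one stream with given source and destination beamformers. Their Theorem 1, together with their Proposition 2, identifies the minimum relay power with that of a direct SIMO link under least favorable noise. In this setting the second hop is effectively a vector. The theorem does not cover spatial multiplexing, and a multi-antenna receiver must be optimized outside the duality.

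This paper asks what remains of the duality when these two restrictions are removed. A dual direct link still exists, but its power can be strictly below what a time-invariant relay needs. We show that the worst-case discrepancy is governed by the number of streams, however many antennas there are, and we find its leading term.

### A. Contributions

We consider $d$ streams, a given source precoder, and a relay that repeats a cycle of $L$ matrices. The target must hold in every slot, and antenna powers are averaged over the cycle. The usual time-invariant relay is the case $L=1$. Let $\eta_L$ be the minimum power level, $D$ the dual value, and $r\ge d$ the rank of the second hop. Theorem 1 has three parts.

1. *Exact duality.* The value $D$ is the power of a direct MIMO link under least favorable diagonal noise, and $\eta_L=D$ for all $L\ge r$. The case $d=r=L=1$ is the zero-gap duality of [1].
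2. *A guarantee independent of the array sizes.* For every $L$, we bound $\eta_L/D$ by an explicit function of $d$ and $L$.
3. *Sharpness.* As $d\to\infty$, this bound matches the worst case up to a factor $1+O(\ln\ln d/\ln d)$, uniformly in $L$. The worst-case ratio is $\ln d+O(\ln\ln d)$ for $L=1$, and it tends to one if and only if $L/\ln d\to\infty$.

The main difficulty is to convert a relaxed covariance into relay matrices while preserving $d$ singular values at once. We randomize in a way that preserves them exactly and then clip the overloaded antennas. The $d-1$ dominant directions of the clipping distortion are cancelled, and the rest is absorbed by a small margin added in advance. No union bound over antennas is needed.

### B. Related Work

The duality in [1] builds on the downlink theory of Yu and Lan [2]. Tang, Chen, and Li [3] reduced the single-stream problem to a vector problem, which has a closed form for a fixed receiver, and treated the receiver by alternating optimization. For several streams, Liu, Lau, and Liu [7] proved network dualities under single or per-hop linear constraints and obtained stationary points under more general constraints. Xing *et al.* [8] derived transceiver structures under multiple weighted power constraints. To our knowledge, the duality gap of the multi-stream per-antenna problem has not been bounded before.

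For $d=L=1$ with an optimized receiver, the worst-case gap is the complex little Grothendieck constant $4/\pi$ [9], and we do not claim this case. Its rank-constrained version [10] controls a trace, whereas we need individual singular values. General rounding theorems for semi-definite programming (SDP) lose a factor $O(\ln N)$ for $N$ constraints [11], or $1+O((\ln N)/L)$ when rank $L$ is allowed [12]. They also concern linear functionals of the covariance.

We borrow several ideas. Lemmas 1 and 2 are standard majorization arguments of the kind used in [4]–[6]. Truncating a random sum is a classical device in proofs of Grothendieck's inequality [9]. Time-varying relay weights were used for multicasting by Wu, Li, So, and Ma [13], with an ergodic rate criterion. Our lower bound starts from the covering phenomenon behind the logarithmic gap in [11] and embeds it in a relay channel.

### C. Organization and Notations

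Section II formulates the problem, and Section III proves the main theorem. Section IV treats achievable rates, Section V gives examples, and Section VI concludes.

*Notations:* Eigenvalues $\lambda_k(\cdot)$ and singular values $\sigma_k(\cdot)$ are in non-increasing order. We write $\|\cdot\|_F$ for the Frobenius norm, $X\succeq0$ for positive semi-definiteness, and $x_+=\max\{x,0\}$. Rates are in nats. Define

$$\varphi(t)=t-1-\ln t\quad(t\ge1),\qquad \theta=\varphi^{-1}:[0,\infty)\to[1,\infty).$$

The function $\theta$ is increasing and concave, with $\theta(0)=1$. Hence $\theta(cx)\le c\,\theta(x)$ for $c\ge1$, and $\theta(cx)\ge c\,\theta(x)$ for $0\le c\le1$. Also, $\theta(x)=1+O(\sqrt x)$ as $x\to0$ and $\theta(x)=x+\ln x+O(1)$ as $x\to\infty$.

## II. Problem Formulation

### A. System Model

The source, relay, and destination have $M_s$, $N$, and $M_d$ antennas, and there is no direct link. The channel matrices are $H_1$ and $H_2$. The noises are white Gaussian, with variances $\sigma_r^2$ and $\sigma_d^2$. The source sends $BUs$, where $s\sim\mathcal{CN}(0,I_d)$ and the precoder $B$ is given. The $d\times d$ unitary matrix $U$ may be chosen freely and does not affect the source covariance.

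Let $P_i>0$ be the nominal budget of relay antenna $i$, and put

$$P=\operatorname{diag}(P_i),\qquad G=H_1B/\sigma_r,\qquad H=H_2P^{1/2}/\sigma_d,\qquad R=I+GG^H.$$

Write the relay matrix as $P^{1/2}W/\sigma_r$. The normalized received signal is

$$y_d=HW(GUs+n_r)+n_d,\tag{1}$$

with unit-variance noises, and antenna $i$ uses power $P_i[WRW^H]_{ii}$. A prescribed receive beamformer can be absorbed into $H_2$, which then has one row. Throughout, we assume

$$\operatorname{rank}G=d\le r\triangleq\operatorname{rank}H.$$

Let $a_k=\sigma_k(G)^2$ and $\alpha_k=a_k/(1+a_k)$.

### B. Relay Processing with Per-Antenna Power Control

The linear minimum mean-square error (MMSE) receiver has error covariance $U^HE(W)U$, where

$$E(W)=I-G^HW^HH^H(I+HWRW^HH^H)^{-1}HWG.\tag{2}$$

We consider either of two quality-of-service (QoS) requirements.

- **(S)** *SNR targets* $\gamma_1\ge\dots\ge\gamma_d>0$: for some unitary $U$, $[U^HE(W)U]_{kk}\le1/(1+\gamma_k)$ for all $k$.
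- **(R)** *A rate target* $C_o>0$: $-\frac12\ln\det E(W)\ge C_o$.

For a relay with period $L$, the design problem is

$$\begin{aligned}\eta_L=\min_{\eta,W_1,\dots,W_L}\ &\eta\\ \text{subject to }\ &W_l\text{ meets the QoS},\quad l=1,\dots,L,\\ &\frac1L\sum_{l=1}^L[W_lRW_l^H]_{ii}\le\eta,\quad i=1,\dots,N.\end{aligned}\tag{3}$$

If the problem is feasible, the minimum is attained by compactness. With $d=M_d=L=1$, $P=I$, and requirement (S), this is problem (9) of [1].

Let $\mathcal L$ be the set of diagonal $\Lambda\succeq0$ with $\operatorname{tr}\Lambda=1$. Dualizing the power constraints of (3) gives, for every $L$,

$$D=\sup_{\Lambda\in\mathcal L}p(\Lambda),\qquad p(\Lambda)=\inf\{\operatorname{tr}(\Lambda WRW^H):W\text{ meets the QoS}\}.\tag{4}$$

Weak duality gives $D\le\eta_L$. Dualizing the QoS constraint as well cannot increase the dual value.

## III. Optimal Relay Processing Design

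We first express the QoS through eigenvalues and relax the problem. We then construct relay matrices from the relaxation and prove the duality theorem.

### A. Feasibility Condition

For $b_1\ge\dots\ge b_d\ge0$, define

$$m_k(b)=\frac{\alpha_kb_k}{1+b_k},\qquad f(b)=-\frac12\sum_{k=1}^d\ln(1-m_k(b))=\frac12\sum_{k=1}^d\ln\frac{1+b_k}{1+(1-\alpha_k)b_k}.$$

Let $\mathcal B$ be the set of such ordered vectors that satisfy

$$\sum_{k\le j}m_k(b)\ge\sum_{k\le j}\frac{\gamma_k}{1+\gamma_k}\ \ (1\le j\le d)\quad\text{for (S)},\qquad f(b)\ge C_o\quad\text{for (R)}.\tag{5}$$

The functions $m_k$ and $f$ are concave and non-decreasing in each entry of $b$. Thus $\mathcal B$ is closed and convex, and $0\notin\mathcal B$.

**Lemma 1.** (a) If $W$ meets the QoS, then the $d$ largest eigenvalues of $HWRW^HH^H$ form a vector in $\mathcal B$.

(b) Let $b\in\mathcal B$, and let $F\in\mathbb C^{N\times d}$ satisfy $\sigma_k(HF)^2\ge b_k$ for all $k$. Then some $W$ with $WRW^H=FF^H$ meets the QoS. Under (S), the rotation $U$ can be chosen independently of $F$.

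*Proof:* See Appendix A.

**Proposition 1.** Problem (3) is feasible under (S) if and only if $\sum_{k\le j}\gamma_k/(1+\gamma_k)<\sum_{k\le j}\alpha_k$ for all $j$. It is feasible under (R) if and only if $2C_o<\sum_k\ln(1+a_k)$.

*Proof:* Since $r\ge d$, Lemma 1 shows that feasibility is equivalent to $\mathcal B\ne\emptyset$. We have $m_k(b)<\alpha_k$, and $m_k(b)\to\alpha_k$ for $b=(\beta,\dots,\beta)$ as $\beta\to\infty$. ∎

From now on, the target is assumed feasible.

### B. A Convex Relaxation

For $X\succeq0$, let $T_k(X)=\sum_{j\ge k}\lambda_j(X)$. By Ky Fan's principle, $T_k(X)$ is the minimum of $\operatorname{tr}(\Pi X)$ over orthogonal projections $\Pi$ with a $(k-1)$-dimensional kernel. It is therefore concave and positively homogeneous. Consider the constraints

$$T_k(HQH^H)\ge\sum_{j=k}^db_j,\qquad k=1,\dots,d,\tag{6}$$

and the convex program

$$\min_{\eta,Q,b}\ \eta\quad\text{subject to }\ Q\succeq0,\ \ b\in\mathcal B,\ \ (6),\ \ Q_{ii}\le\eta\ \ (1\le i\le N).\tag{7}$$

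Its minimum is attained, because a bound on $\eta$ also bounds $Q$ and $b$. By Lemma 1(a), every $W$ that meets the QoS gives a feasible $Q=WRW^H$. The next lemma shows that the relaxation loses nothing for a single weighted power.

**Lemma 2.** Let $M$ have rank at least $d$, squared singular values $g_k$, and right singular vectors $v_k$. Let $b_1\ge\dots\ge b_d\ge0$. If $S\succeq0$ satisfies $T_k(MSM^H)\ge\sum_{j=k}^db_j$ for all $k\le d$, then

$$\operatorname{tr}S\ge\sum_{k=1}^d b_k/g_k.$$

Equality holds for $S=\sum_{k\le d}(b_k/g_k)v_kv_k^H$, for which $\lambda_k(MSM^H)=b_k$. If $g_1>\dots>g_d>g_{d+1}$, where $g_{d+1}=0$ for rank $d$, no other $S$ gives equality.

*Proof:* See Appendix B.

### C. From the Relaxation to Relay Matrices

A solution of (7) yields a family of matrices, indexed by phases, all of which have large enough singular values.

**Lemma 3.** Let $Q\succeq0$ and an ordered vector $b\neq0$ satisfy (6). There are $n\le r$, $A\in\mathbb C^{N\times n}$, and $Y\in\mathbb C^{n\times d}$ such that $AA^H\preceq Q$, every row of $Y$ has unit norm, and

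$$\sigma_k(HA\Theta Y)^2\ge b_k,\qquad k=1,\dots,d,$$

for every diagonal unitary matrix $\Theta$.

*Proof:* See Appendix C.

Random phases may overload some antennas. The next lemma bounds the expected excess at one antenna.

**Lemma 4.** Let $Y\in\mathbb C^{n\times d}$ have unit-norm rows, and let $c\in\mathbb C^n$ satisfy $\|c\|\le1$. Let $\Theta_1,\dots,\Theta_L$ be diagonal matrices whose diagonal entries are all independent and uniform on the unit circle. Put $Z=L^{-1}\sum_l\|c^T\Theta_lY\|^2$. For $y>0$ and $t=\theta(y/L)$,

$$\mathbb E\big(\sqrt Z-\sqrt t\big)_+^2\le\frac{e^{-y}}{e^2Ly}.$$

*Proof:* See Appendix D.

The following rounding result is the main step.

**Proposition 2.** Let $Q\succeq0$ and an ordered vector $b\ne0$ satisfy (6), with $Q_{ii}\le\eta$ for all $i$. Let $L\ge1$ and $y>0$ satisfy

$$\varepsilon\triangleq\sqrt{\frac{d\,e^{-y}}{2y}}<1.\tag{8}$$

Then there are $F_1,\dots,F_L\in\mathbb C^{N\times d}$ with $\sigma_k(HF_l)^2\ge b_k$ for all $k,l$, and

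$$\frac1L\sum_{l=1}^L[F_lF_l^H]_{ii}\le\eta\,\theta\Big(\frac yL\Big)\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\quad\text{for all }i.$$

*Proof:* By scaling, assume $\eta=1$. Put $t=\theta(y/L)$ and $\delta=\varepsilon^2/(3Ld)=e^{-y}/(6Ly)$.

*Step 1: Add a margin.* Let $Q_\tau$ attain

$$\tau=\max\{T_d(HQ'H^H):Q'\succeq0,\ Q'_{ii}\le1\text{ for all }i\}.\tag{9}$$

We have $\tau>0$ because $r\ge d$. Define

$$Q^+=(1-\varepsilon)Q+\varepsilon Q_\tau,\qquad b_k^+=\Big((1-\varepsilon)\sqrt{b_k}+\varepsilon\sqrt{\tau/d}\Big)^2.$$

Then $Q^+_{ii}\le1$, and convexity of the square gives $b_k^+\le(1-\varepsilon)b_k+\varepsilon\tau/d$. Since $T_k$ is concave and $T_k\ge T_d$ for $k\le d$,

$$T_k(HQ^+H^H)\ge(1-\varepsilon)\sum_{j=k}^db_j+\varepsilon\tau\ge\sum_{j=k}^db_j^+.$$

Thus $(Q^+,b^+)$ satisfies (6).

*Step 2: Randomize and clip.* Apply Lemma 3 to $(Q^+,b^+)$, draw the phases as in Lemma 4, and form

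$$\bar F=L^{-1/2}\,[A\Theta_1Y,\ \dots,\ A\Theta_LY].\tag{10}$$

Shrink every row of $\bar F$ whose norm exceeds $\sqrt t$ to norm $\sqrt t$, and write the result as $\bar F-\Delta$. The rows of $A$ have norm at most one, and $e^2>6$. By Lemma 4, the deterministic matrix $\Sigma=\mathbb E[\Delta\Delta^H]$ therefore satisfies $\Sigma_{ii}\le\delta$ for all $i$. Hence $\Sigma/\delta$ is feasible in (9), so

$$T_d(H\Sigma H^H)\le\delta\tau.\tag{11}$$

*Step 3: Cancel the dominant distortion.* Let $(c_j,u_j)$ be orthonormal eigenpairs of $H\Sigma H^H$ with $c_1\ge c_2\ge\cdots$. Put $J=\{j<d:c_j>0\}$ and

$$\widehat\Delta=\sum_{j\in J}\frac{\Sigma H^Hu_j\,u_j^HH\Delta}{c_j}.$$

This is the linear MMSE estimate of $\Delta$ from its images $u_j^HH\Delta$, $j\in J$. We have $H\widehat\Delta=\sum_{j\in J}u_ju_j^HH\Delta$, so (11) gives

$$\mathbb E\|H(\Delta-\widehat\Delta)\|_F^2=\sum_{j\notin J}c_j=T_d(H\Sigma H^H)\le\delta\tau.\tag{12}$$

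To bound the rows of $\widehat\Delta$, write $\widehat\Delta=\Sigma^{1/2}V\Xi$. Here $V$ has the orthonormal columns $\Sigma^{1/2}H^Hu_j/\sqrt{c_j}$, and $\Xi$ has the rows $u_j^HH\Delta/\sqrt{c_j}$, for $j\in J$. Every row of $\Sigma^{1/2}$ has norm at most $\sqrt\delta$. Consequently, *all* rows of $\widehat\Delta$ have norm at most $\sqrt\delta\,\|\Xi\|_F$. Moreover, $\mathbb E\|\Xi\|_F^2=|J|<d$.

*Step 4: Select a realization.* By Markov's inequality, with probability at least $1/3$ we have both

$$\|\Xi\|_F^2\le3d\qquad\text{and}\qquad\|H(\Delta-\widehat\Delta)\|_F^2\le3\delta\tau.$$

On this event, the matrix $X=\bar F-\Delta+\widehat\Delta$ has row norms at most $\sqrt t+\varepsilon/\sqrt L\le(1+\varepsilon)\sqrt t$, and

$$\|H(X-\bar F)\|_F\le\varepsilon\sqrt{\tau/(dL)}.\tag{13}$$

Write $X=L^{-1/2}[X_1,\dots,X_L]$. Then (13) and Weyl's inequality for singular values give

$$\sigma_k(HX_l)\ge\sqrt{b_k^+}-\varepsilon\sqrt{\tau/d}=(1-\varepsilon)\sqrt{b_k}.$$

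The matrices $F_l=X_l/(1-\varepsilon)$ have the required properties. ∎

### D. Duality with Point-to-Point MIMO Transmission

Consider a direct link from the destination back to the relay. It has channel $H^H$, input covariance $S$, and noise covariance $\Lambda\succ0$ with $\Lambda\in\mathcal L$. Its $d$ strongest eigenmode SNRs form the vector

$$b(S,\Lambda)=\big(\lambda_k(\Lambda^{-1/2}H^HSH\Lambda^{-1/2})\big)_{k\le d}.$$

Define $\Gamma_{d,L}$ as the supremum of $\eta_L/D$ over all numbers of antennas, all channels with $\operatorname{rank}G=d\le\operatorname{rank}H$, and all feasible targets.

**Theorem 1.** Let $\operatorname{rank}G=d\le r=\operatorname{rank}H$, and let the target (S) or (R) be feasible.

**(a)** The dual value $D$ equals the optimal value of (7), and

$$D=\sup_{\Lambda\in\mathcal L,\ \Lambda\succ0}\ \min\{\operatorname{tr}S:S\succeq0,\ b(S,\Lambda)\in\mathcal B\}.\tag{14}$$

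Moreover, $\eta_L=D$ for every $L\ge r$.

**(b)** For every $L\ge1$ and every $y>0$ satisfying (8),

$$D\le\eta_L\le\theta\Big(\frac yL\Big)\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2D.\tag{15}$$

**(c)** As $d\to\infty$, uniformly in $L\ge1$,

$$\Gamma_{d,L}=\theta\Big(\frac{\ln d}L\Big)\Big(1+O\Big(\frac{\ln\ln d}{\ln d}\Big)\Big).\tag{16}$$

In particular, $\Gamma_{d,1}=\ln d+O(\ln\ln d)$. These estimates also hold if the supremum is restricted to (R), or to (S) with equal targets.

*Proof:* **(a)** Let $\mathcal Q$ be the convex set of matrices $Q\succeq0$ that satisfy (6) for some $b\in\mathcal B$. Put $\bar p(\Lambda)=\inf_{Q\in\mathcal Q}\operatorname{tr}(\Lambda Q)$. For $\Lambda\succ0$, let $g_k(\Lambda)=\lambda_k(H\Lambda^{-1}H^H)$.

Apply Lemma 1(a), and then Lemma 2 with $M=H\Lambda^{-1/2}$ and $S=\Lambda^{1/2}Q\Lambda^{1/2}$. This gives

$$p(\Lambda)\ge\bar p(\Lambda)\ge\min_{b\in\mathcal B}\sum_{k=1}^d\frac{b_k}{g_k(\Lambda)}.\tag{17}$$

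The minimizer in Lemma 2 has rank at most $d$ and produces the eigenvalues $b$. By Lemma 1(b), it is realized by a relay matrix, so both inequalities in (17) are equalities. Lemma 2 with $M=\Lambda^{-1/2}H^H$ shows that the last expression in (17) is also the inner minimum in (14).

Both $p$ and $\bar p$ are concave and non-negative on $\mathcal L$. Mixing any $\Lambda$ with a small multiple of $I/N$ shows that their suprema are unchanged by requiring $\Lambda\succ0$. This proves (14). Since $\mathcal L$ is compact, Sion's minimax theorem [15] gives

$$D=\sup_{\Lambda\in\mathcal L}\ \inf_{Q\in\mathcal Q}\operatorname{tr}(\Lambda Q)=\inf_{Q\in\mathcal Q}\ \max_iQ_{ii},$$

which is the value of (7).

Now let $(Q,b)$ solve (7), and let $L\ge r$. Apply Lemma 3 and choose

$$\Theta_l=\operatorname{diag}\big(e^{2\pi\mathrm i\,lj/L}\big)_{j=1}^n,\qquad F_l=A\Theta_lY.\tag{18}$$

Because $n\le L$, the average of $\Theta_lYY^H\Theta_l^H$ over $l$ is the diagonal part of $YY^H$, which is $I$. Thus $L^{-1}\sum_lF_lF_l^H=AA^H\preceq Q$. Lemma 1(b) gives $\eta_L\le D$, and weak duality gives equality.

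**(b)** Apply Proposition 2 to a solution of (7), and then Lemma 1(b) to each $F_l$.

**(c)** Write $\ell=\ln d$. For the upper bound, take $y=\ell+\ln\ell$ in (15). Then $\varepsilon=O(1/\ell)$ and $\theta(y/L)\le(y/\ell)\,\theta(\ell/L)$.

For the lower bound, suppose first that $L>\ell^3$. Then $\theta(\ell/L)=1+O(1/\ell)$, and $\Gamma_{d,L}\ge1$ suffices. For the remaining periods we use the following lemma.

**Lemma 5.** Let $d$ exceed a suitable absolute constant, and let $1\le L\le\ell^3$. Put $n=\lceil\ell^4\rceil$, $N=d-1+n$, and $t=\theta((\ell-15\ln\ell)/L)$. There are vectors $x_1,\dots,x_N$ spanning $\mathbb C^n$ such that $\|x_i\|^2\le(1+1/\ell)n$ for all $i$, and

$$\max_i\|V^Hx_i\|\ge(1-1/\ell)\sqrt t\,\|V\|_F\quad\text{for all }V\in\mathbb C^{n\times L}.\tag{19}$$

*Proof:* See Appendix E.

Let $K\in\mathbb C^{N\times n}$ have rows $x_i^H$. Choose $K'\in\mathbb C^{N\times(d-1)}$ so that $[K',K]$ is invertible. For $\rho>0$, set

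$$H=[\rho K',\,K]^{-1}.$$

Take any $G\in\mathbb C^{N\times d}$ of rank $d$. Choose a common SNR target $\gamma$, or a rate target $C_o$, by

$$\frac{d\gamma}{1+\gamma}=\sum_{k<d}\alpha_k+\frac{\alpha_d}2,\qquad 2C_o=\sum_{k<d}\ln(1+a_k)-\ln\Big(1-\frac{\alpha_d}2\Big).$$

For a common SNR target, the inequality for $j=d$ in (5) implies the others, since $m_k(b)$ is non-increasing in $k$. With either target, $m_k(b)<\alpha_k$ forces $b_d\ge1$ for every $b\in\mathcal B$. Conversely, for each $\kappa>0$ there is $\beta\ge1+\kappa$, independent of $\rho$, with $(\beta,\dots,\beta,1+\kappa)\in\mathcal B$.

To bound $\eta_L$, let $W_1,\dots,W_L$ meet the QoS, and put $F_l=W_lR^{1/2}$. By Lemma 1(a), $\sigma_d(HF_l)\ge1$. Hence $\|HF_lc\|\ge\|c\|$ on a subspace of dimension $d$. This subspace contains a unit vector $c_l$ for which the first $d-1$ entries of $HF_lc_l$ vanish. The remaining entries form a vector $v_l\in\mathbb C^n$ with $\|v_l\|\ge1$ and $F_lc_l=Kv_l$. Therefore $[F_lF_l^H]_{ii}\ge|x_i^Hv_l|^2$. Applying (19) to $V=L^{-1/2}[v_1,\dots,v_L]$ gives

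$$\eta_L\ge(1-1/\ell)^2\,t.$$

To bound $D$, take

$$Q=\rho^2\beta K'K'^H+\frac{1+\kappa}nKK^H.$$

Then $HQH^H=\operatorname{diag}\big(\beta I_{d-1},\frac{1+\kappa}nI_n\big)$, so (6) holds for $b=(\beta,\dots,\beta,1+\kappa)$. By part (a),

$$D\le(1+\kappa)(1+1/\ell)+\rho^2\beta\|K'\|_F^2.$$

Letting $\rho\to0$ and then $\kappa\to0$ yields

$$\Gamma_{d,L}\ge\frac{(1-1/\ell)^2}{1+1/\ell}\,t\ge\frac{(1-1/\ell)^2}{1+1/\ell}\Big(1-\frac{15\ln\ell}\ell\Big)\theta\Big(\frac\ell L\Big).$$

This proves (16). The case $L=1$ follows from $\theta(\ell)=\ell+\ln\ell+O(1)$. ∎

### E. Semi-Closed Form Solution and Exactness

A time-invariant relay attains $D$ when the leading modes of the optimal dual link are simple.

**Corollary 1.** Suppose the supremum in (14) is attained at $\Lambda\succ0$ with $g_1(\Lambda)>\dots>g_d(\Lambda)>g_{d+1}(\Lambda)$, where $g_{d+1}=0$ if $r=d$. Let $u_k$ be the corresponding unit eigenvectors of $H\Lambda^{-1}H^H$. Let $U_G\in\mathbb C^{N\times d}$ contain the left singular vectors of $G$, and let $(Q,b)$ solve (7). Then $\eta_1=D$, and an optimal relay matrix is

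$$W^o=\Lambda^{-1}H^H[u_1,\dots,u_d]\operatorname{diag}\Big(\frac1{g_k(\Lambda)}\sqrt{\frac{b_k}{1+a_k}}\Big)U_G^H.\tag{20}$$

*Proof:* We have $D=p(\Lambda)\le\sum_kb_k/g_k\le\operatorname{tr}(\Lambda Q)\le D$. By the uniqueness statement in Lemma 2, $Q=FF^H$ with $F=\Lambda^{-1}H^H[u_1,\dots,u_d]\operatorname{diag}(\sqrt{b_k}/g_k)$. The columns of $HF$ are $\sqrt{b_k}\,u_k$, so the construction (21) in Appendix A gives (20). ∎

In the setting of [1], $H=[h_1,\dots,h_N]$ is a row vector and $d=r=1$. Theorem 1(a) then gives a zero gap at $L=1$, and the dual SIMO link has $N$ receive antennas in place of $N^2$. Maximizing over $\Lambda$ by the Cauchy–Schwarz inequality gives

$$\eta_1=\frac{\gamma_1(1+a_1)}{(a_1-\gamma_1)\big(\sum_i|h_i|\big)^2},$$

in agreement with [3]. The period in Theorem 1(a) cannot be reduced in general, even for one stream.

**Proposition 3.** For $d=1$ and every $r\ge2$, there is a channel $H$ of rank $r$ such that $\eta_L>D$ for all $L<r$.

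*Proof:* See Appendix F.

### F. Computing the Design

For $k\ge2$, the constraint $T_k(X)\ge c$ holds if and only if there are a real $\mu$ and a matrix $Z\succeq0$ with $Z+\mu I\succeq X$ and $\operatorname{tr}X-\operatorname{tr}Z-(k-1)\mu\ge c$. Thus (9) is an SDP, and so is (7) under (S). Under (R), (7) has one smooth concave constraint in place of the SNR constraints. The design is obtained as follows.

1. Solve (7). If $L\ge r$, use (18) and go to step 4.
2. Divide $(Q,b)$ by $D$, solve (9), and draw $\bar F$ as in (10).
3. Minimize the largest row norm of $X$ subject to (13), which is a second-order cone program. Set $F_l=\sqrt D\,X_l/(1-\varepsilon)$.
4. Convert each $F_l$ to $W_l$ by (21).

Every output meets the QoS. With probability at least $1/3$, it also meets the power bound (15), because the matrix constructed in Proposition 2 is a feasible point in step 3. The covariance $\Sigma$ is needed only in the analysis.

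## IV. Relay Achievable Rate

Let $C_L(\eta)$ be the largest rate that a period-$L$ relay can deliver in every slot at power level $\eta>0$. Define the dual rate

$$\bar C(\eta)=\inf_{\Lambda\in\mathcal L,\ \Lambda\succ0}\ \max_{S\succeq0,\ \operatorname{tr}S\le\eta}f\big(b(S,\Lambda)\big).$$

**Theorem 2.** Let $\operatorname{rank}G=d\le r$ and $\Gamma=\Gamma_{d,L}$. Then $C_L(\eta)=\bar C(\eta)$ for $L\ge r$. For every $L$,

$$\max\Big\{\frac{\bar C(\eta)}{\Gamma},\ \bar C(\eta)-\frac d2\ln\Gamma\Big\}\le C_L(\eta)\le\bar C(\eta)\le C_L(\Gamma\eta).$$

*Proof:* Fix a target $C_o>0$. By (14), $\bar C(\eta)\ge C_o$ if and only if $D\le\eta$. By definition, $C_L(\eta)\ge C_o$ if and only if $\eta_L\le\eta$. Theorem 1 and $D\le\eta_L\le\Gamma D$ now give everything except the first inequality.

For that inequality, let $(Q,b)$ solve (7) with target $\bar C(\eta)$, so that $Q_{ii}\le\eta$. The pair $(Q/\Gamma,b/\Gamma)$ is feasible in (7) for the target $f(b/\Gamma)$, at power level $\eta/\Gamma$. Hence $C_L(\eta)\ge f(b/\Gamma)$. Concavity and $f(0)=0$ give $f(b/\Gamma)\ge f(b)/\Gamma$. The explicit formula for $f$ gives $f(b/\Gamma)\ge f(b)-\frac d2\ln\Gamma$. ∎

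Since $\Gamma$ does not depend on $B$, these inequalities persist when every rate is maximized over a common set of source precoders with $\operatorname{rank}G=d$. We do not claim that this outer maximization is convex.

## V. Examples

### A. A Small Channel with a Gap

Take $d=1$, $M_d=2$, and $N=6$. Let the columns $h_i$ of $H$ be $e_1$, $e_2$, $(e_1\pm e_2)/\sqrt2$, and $(e_1\pm\mathrm ie_2)/\sqrt2$. Write $\mathcal B=[b,\infty)$. The calculation in Appendix F gives $D=b/18$, while

$$\eta_1=\frac b{\max_{\|v\|=1}\big(\sum_i|h_i^Hv|\big)^2}.$$

The six values $|h_i^Hv|^2$ are $(1\pm z_j)/2$, $j=1,2,3$, where $z$ ranges over the unit sphere in $\mathbb R^3$. The sum in the denominator is therefore $\sum_j\big(1+(1-z_j^2)^{1/2}\big)^{1/2}$. This is concave in the variables $z_j^2$, so it is largest at $z_j^2=1/3$. We obtain

$$\eta_1/D=6-2\sqrt6\approx1.101.$$

Alternating between two relay matrices removes this gap, by Theorem 1(a).

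### B. Size of the General Bound

The constants in (15) are not optimized for small $d$. For example, $d=4$, $L=1$, and $y=5$ give $\Gamma_{4,1}<10$ for all array sizes. For large $d$, a period $L\sim\ln d$ gives a worst-case ratio tending to $\theta(1)\approx3.15$. The channels in our lower bound are very ill-conditioned, so (16) describes the worst case and makes no prediction about typical fading.

## VI. Conclusion

For a given source precoder, the duality between per-antenna relay processing and a direct link extends to any number of streams with an optimized receiver. It is exact when the relay may average its power over a cycle at least as long as the rank of the second hop. For a time-invariant relay, the worst-case power ratio is $\ln d+O(\ln\ln d)$, and (16) gives the asymptotic tradeoff for all periods. The exact values of $\Gamma_{d,L}$ for small $d\ge2$, and a convex treatment of the source precoder, are not settled here.

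## Appendix A: Proof of Lemma 1

We use three facts from [14].

- *Horn's inequality:* $\prod_{k\le j}\sigma_k(XY)\le\prod_{k\le j}\sigma_k(X)\sigma_k(Y)$.
- If ordered non-negative vectors satisfy $\prod_{k\le j}x_k\le\prod_{k\le j}z_k$ for all $j$, then $\sum_{k\le j}\psi(x_k)\le\sum_{k\le j}\psi(z_k)$ for all $j$, whenever $\psi$ is continuous and increasing and $u\mapsto\psi(e^u)$ is convex.
- *The Schur–Horn theorem:* a Hermitian matrix with diagonal $x$ and eigenvalues $z$ exists if and only if $x$ is majorized by $z$.

(a) Put $Z=HWR^{1/2}$, $\Psi=Z^H(I+ZZ^H)^{-1}Z$, and $J=R^{-1/2}G$. Then $I-E(W)=J^H\Psi J$. With $b_k=\lambda_k(ZZ^H)$, we have $\lambda_k(\Psi)=b_k/(1+b_k)$ and $\sigma_k(J)^2=\alpha_k$. Horn's inequality for $\Psi^{1/2}J$ gives

$$\prod_{k\le j}\lambda_k(I-E(W))\le\prod_{k\le j}m_k(b),\qquad j\le d.$$

Taking $\psi(x)=-\ln(1-x)$ shows that the rate is at most $f(b)$. Taking $\psi(x)=x$ and using the Schur–Horn theorem shows that any $j$ diagonal entries of $U^H(I-E(W))U$ sum to at most $\sum_{k\le j}m_k(b)$. In either case, $b\in\mathcal B$.

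(b) Write $G=U_G\operatorname{diag}(\sqrt{a_k})V_G^H$. Choose a unitary $V$ with $V^HF^HH^HHFV=\operatorname{diag}(b')$, where $b'_k=\sigma_k(HF)^2\ge b_k$. Set

$$W=FV\operatorname{diag}\big((1+a_k)^{-1/2}\big)U_G^H.\tag{21}$$

Then $WRW^H=FF^H$, and (2) gives

$$I-E(W)=V_G\operatorname{diag}(m_k(b'))V_G^H\succeq V_G\operatorname{diag}(m_k(b))V_G^H.$$

This proves the claim for (R). For (S), condition (5) says that $c=(\gamma_k/(1+\gamma_k))_k$ is weakly majorized by $m(b)$. Hence some vector $c'\ge c$ is majorized by $m(b)$ [14, 5.A.9]. Choose a unitary $U_0$ for which $U_0^H\operatorname{diag}(m_k(b))U_0$ has diagonal $c'$, and take $U=V_GU_0$. ∎

## Appendix B: Proof of Lemma 2

Let $q=\operatorname{rank}M$, let $u_j$ be the left singular vectors, and put $X=MSM^H$. For $j\le q$, let $z_j=u_j^HXu_j=g_jv_j^HSv_j$, and let $Z_k=\sum_{j=k}^qz_j$. Ky Fan's principle gives $Z_k\ge T_k(X)$. With the convention $1/g_0=0$, summation by parts yields

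$$\operatorname{tr}S\ge\sum_{j=1}^q\frac{z_j}{g_j}=\sum_{k=1}^q\Big(\frac1{g_k}-\frac1{g_{k-1}}\Big)Z_k\ge\sum_{k=1}^d\Big(\frac1{g_k}-\frac1{g_{k-1}}\Big)\sum_{j=k}^db_j=\sum_{k=1}^d\frac{b_k}{g_k}.$$

The stated $S$ attains equality by substitution.

Suppose equality holds and the $g_k$ are separated as stated. Then $S$ vanishes on $\ker M$, $z_j=0$ for $j>d$, and $Z_k=T_k(X)=\sum_{j=k}^db_j$ for $k\le d$. Thus $S$ is supported on the span of $v_1,\dots,v_d$. In the basis $u_j$, both the diagonal and the spectrum of $X$ equal $b$ padded with zeros. Comparing Frobenius norms shows that $X$ is diagonal in this basis, which determines $S$. ∎

## Appendix C: Proof of Lemma 3

Take a compact singular value decomposition $HQ^{1/2}=U\operatorname{diag}(\sqrt{x_j})V^H$, with $x_1\ge\dots\ge x_n>0$ and $n\le r$. Put $A=Q^{1/2}V$, so that $AA^H\preceq Q$.

Increase $b_1$ to obtain a vector $\tilde b\ge b$ with $\sum_k\tilde b_k=\sum_jx_j$. This is possible by (6) with $k=1$. For $j<d$, (6) gives

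$$\sum_{k\le j}x_k=\sum_kx_k-T_{j+1}(HQH^H)\le\sum_{k\le j}\tilde b_k.$$

Thus $x$ is majorized by $\tilde b$, after both are padded with zeros to length $\max\{n,d\}$. By the Schur–Horn theorem, some positive semi-definite matrix has diagonal $x$ and spectrum $\tilde b$. Its rows and columns beyond the $n$th vanish, since their diagonal entries do.

Factor its leading $n\times n$ block as $F_0F_0^H$, with $F_0\in\mathbb C^{n\times d}$ and $F_0^HF_0=\operatorname{diag}(\tilde b)$. The matrix $Y=\operatorname{diag}(x_j^{-1/2})F_0$ has unit-norm rows. Since diagonal matrices commute, $HA\Theta Y=U\Theta F_0$, whose squared singular values are $\tilde b_k\ge b_k$. ∎

## Appendix D: Proof of Lemma 4

Let $\xi=\sum_jw_j\omega_j$, where $\sum_j|w_j|^2=1$ and the $\omega_j$ are independent uniform phases. In multi-index notation, for every integer $q\ge0$,

$$\mathbb E|\xi|^{2q}=\sum_{|\nu|=q}\Big(\frac{q!}{\nu!}\Big)^2\prod_j|w_j|^{2\nu_j}\le q!\sum_{|\nu|=q}\frac{q!}{\nu!}\prod_j|w_j|^{2\nu_j}=q!.$$

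Hence $\mathbb Ee^{s|\xi|^2}\le1/(1-s)$ for $0\le s<1$.

We can write $\|c^T\Theta_lY\|^2=\sum_k\pi_k|\xi_k|^2$, where each $\xi_k$ has the above form and $\pi_k=\sum_j|c_j|^2|Y_{jk}|^2$. Since $\sum_k\pi_k\le1$, Jensen's inequality gives $\mathbb E\exp(s\|c^T\Theta_lY\|^2)\le1/(1-s)$. This step does not require the $\xi_k$ to be independent. Independence across slots then gives $\mathbb Ee^{sLZ}\le(1-s)^{-L}$.

Take $s=1-1/t$. We use the elementary bounds

$$(\sqrt Z-\sqrt t)_+^2\le\frac{(Z-t)_+^2}{4t},\qquad u_+^2\le\frac{4e^{\mu u}}{e^2\mu^2}\quad(\mu>0).$$

With $\mu=sL$, they yield

$$\mathbb E(\sqrt Z-\sqrt t)_+^2\le\frac{e^{-sLt}(1-s)^{-L}}{e^2L^2ts^2}=\frac{e^{-L\varphi(t)}}{e^2L^2ts^2}.$$

Finally, $\ln t\ge1-1/t$ implies $ts^2=(t-1)^2/t\ge\varphi(t)=y/L$. ∎

## Appendix E: Proof of Lemma 5

Draw $x_1,\dots,x_N$ independently from $\mathcal{CN}(0,I_n)$. They span $\mathbb C^n$ almost surely. For large $d$, we have $d\le N\le2d$ and $t\le2\ell$. Since $\varphi(1+u)\ge u^2/4$ on $[0,1]$, Chernoff's bound gives

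$$\Pr\{\max_i\|x_i\|^2>(1+1/\ell)n\}\le Ne^{-n\varphi(1+1/\ell)}\le2d\,e^{-\ell^2/4}\to0.$$

Fix $V$ with $\|V\|_F=1$. Then $\|V^Hx_i\|^2$ is distributed as $\sum_{j=1}^Lw_j\zeta_j$, where $w_j\ge0$, $\sum_jw_j=1$, and the $\zeta_j$ are independent exponential variables of mean one. The $L$ cyclic shifts of the weights give identically distributed sums whose average is $L^{-1}\sum_j\zeta_j$. If this average is at least $t$, so is one of the sums. Therefore

$$\Pr\{\|V^Hx_i\|^2\ge t\}\ge\frac1L\Pr\Big\{\sum_j\zeta_j\ge Lt\Big\}\ge\frac{e^{-Lt}(Lt)^{L-1}}{L!}\ge\frac{e^{-L\varphi(t)}}{e\,t\,L^{3/2}}.$$

The last step uses $L!\le eL^{L+1/2}e^{-L}$. Now $L\varphi(t)=\ell-15\ln\ell$, $t\le2\ell$, and $L\le\ell^3$, so this probability is at least $\ell^{19/2}/(2ed)$. The probability that $\|V^Hx_i\|^2<t$ for every $i$ is thus at most $\exp(-\ell^{19/2}/(2e))$.

The Frobenius unit sphere in $\mathbb C^{n\times L}$ has a net of radius $\nu=1/(\ell\sqrt{2n})$ with at most $(3/\nu)^{2nL}$ points. For large $d$, this number is at most $\exp(\ell^8)$. By a union bound, with probability tending to one, every net point $V_0$ satisfies $\max_i\|V_0^Hx_i\|\ge\sqrt t$, and the norm bounds on the $x_i$ hold.

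On this event, approximating any $V$ with $\|V\|_F=1$ by a net point gives

$$\max_i\|V^Hx_i\|\ge\sqrt t-\nu\sqrt{2n}=\sqrt t-1/\ell\ge(1-1/\ell)\sqrt t.$$

Homogeneity gives (19). All the estimates are uniform in $L\le\ell^3$. ∎

## Appendix F: Proof of Proposition 3

Choose unit vectors in $\mathbb C^r$ whose rank-one projections span the Hermitian matrices, and complete each vector to an orthonormal basis. Let $h_1,\dots,h_N$ list all these bases, and put $H=[h_1,\dots,h_N]$. Then $HH^H=(N/r)I$.

Write $\mathcal B=[b,\infty)$. The matrix $Q=(br/N^2)H^HH$ satisfies $\operatorname{tr}(HQH^H)=b$ and $Q_{ii}=br/N^2$, so $D\le br/N^2$. The choice $\Lambda=I/N$ in (17) shows that equality holds.

Suppose $\eta_L=D$, and put $Q_l=W_lRW_l^H$ for an optimal design. Since $\lambda_1(HQ_lH^H)\ge b$, there is a unit vector $w_l$ in the range of $H^H$ with $w_l^HQ_lw_l\ge br/N$. The average of $\operatorname{tr}Q_l$ is at most $ND=br/N$. It follows that $Q_l=(br/N)w_lw_l^H$ for every $l$, and that every antenna has average power exactly $D$.

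Write $Q_l=H^Hv_lv_l^HH$. Then $h_i^H\big(L^{-1}\sum_lv_lv_l^H\big)h_i=D$ for all $i$. Because the matrices $h_ih_i^H$ span the Hermitian matrices, $L^{-1}\sum_lv_lv_l^H=DI_r$. Comparing ranks gives $L\ge r$. ∎
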